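# Counting the Interacting Features of a Metric, One Eigenvalue at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned metric is cheap to store and apply when only a few features, its *hubs*, interact with other features. Atzmon, Shalit and Chechik observed that positive definite (PD) metrics of this form can retrieve almost as well as dense ones. This raises the question of which metrics have such a replacement.

We show that the answer is governed by the eigenvalues of the metric after its diagonal is scaled to one. We count the hubs needed so that, on every dataset, some PD metric reproduces all rankings with margin $\gamma$ among 95% of the items. Let $N_\theta$ count the eigenvalues farther than $\theta$ from one, giving an eigenvalue $\lambda$ the weight $\max(1,\lambda)$. For every PD metric and every $\gamma$ below a universal threshold, the number of hubs is between $\Omega(N_{\kappa\gamma})$ and $O(N_{\gamma/5}/\gamma^2)$, where $\kappa$ is a universal constant. The dimension does not enter. When the outlying eigenvectors are spread over the features, we determine the number up to universal factors in the count and in the margin.

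The upper bound comes from a randomized polynomial-time algorithm. It shows that a log-det barrier already limits the number of hubs needed. It also yields a learning algorithm that competes with the best $s$-hub metric of known diagonal, using $O(s/\gamma^2)$ hubs at any fixed accuracy.

**Keywords:** Metric learning, Structured sparsity, Positive definite matrix, Column subset selection

## 1. Introduction

Metric learning fits a PD matrix $W\in\mathbb R^{d\times d}$ and ranks items $p$ by their similarity $q^\top Wp$ to a query $q$. A dense $W$ has order $d^2$ parameters, which makes it costly to use and hard to interpret.

Atzmon et al. (2015) proposed a sparsity structure for this problem. A few features may interact with all others, and the rest keep only a diagonal weight. We call the interacting features *hubs*. In a text retrieval experiment, their sparse-COMET algorithm retained 99% of the precision of its dense counterpart at a density of 0.5%. Their analysis concerns optimization, and leaves open when so few hubs can suffice.

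The entries of $W$ are a poor guide to this question. If the interactions are spread evenly, keeping a few rows and columns discards nearly all of them. However, a hub can also serve as a predictor of other features and carry their interactions. A good sparse metric may therefore be far from $W$ as a matrix.

This paper characterizes the metrics that need few hubs. We define the *hub number* of $W$ as the number of hubs needed, on the worst dataset, to reproduce all well-separated rankings after a small fraction of the items is set aside. Although sparsity depends on the coordinate system, the hub number is controlled from both sides by the spectrum of the correlation matrix of $W$. Theorem 1 constructs a sparse PD metric from the outlying eigenvalues. Theorem 2 shows that these eigenvalues force hubs, for every individual metric and against every choice of hubs and weights.

With 5% of the items set aside and a small margin $\gamma$, the two bounds differ by at most a factor $O(1/\gamma^2)$ and a constant rescaling of $\gamma$. For spread eigenvectors the factor becomes a constant. Halving the weight of a spread direction then costs order $1/\gamma$ hubs, while doubling it costs order $1/\gamma^2$. The PD constraint causes this asymmetry.

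Our constants are large and have not been optimized. The lower bound also depends on preserving all separated rankings among the retained items, as in retrieval from a database. Proposition 5 shows that it fails if arbitrary triplets may be discarded instead of items.

## 2. Related work

Sparse metrics are usually obtained through a penalty or a restricted dictionary. Ying et al. (2009) and Lim et al. (2013) use mixed norms, and Atzmon et al. (2015) use overlapping row-column groups. Liu et al. (2015) combine rank-one matrices supported on feature pairs, and their guarantee compares with other combinations of this kind. Our target is an arbitrary PD matrix.

Another line of work approximates the matrix itself. Honorio and Jaakkola (2013) sparsify precision matrices while keeping them PD, and Bhattacharjee et al. (2023) study entrywise sparsification with additive spectral error. Approximating a general positive semidefinite (PSD) form on all vectors takes $\Omega(d^2)$ bits (Andoni et al., 2016). Hubs also appear in Gaussian graphical models (Tan et al., 2014). There, Sánchez Gómez et al. (2025) show that dominant hubs create spiked eigenvalues whose eigenvectors concentrate on the hubs. In our setting the original matrix need not have any distinguished feature.

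Closest in technique is column subset selection. Sampling columns with dimension-free additive error is classical (Drineas et al., 2006), as is sampling them by volume (Deshpande et al., 2006). We use the determinantal sampling identities that underlie the analysis of Dereziński et al. (2020). Our upper bound adds a way to turn the selected columns into a PD hub metric, with error measured in the norm of $W$. We know of no earlier counterpart to the lower bound or to the resulting characterization.

## 3. The learning setup

Let $W\succ0$ and write $\|x\|_W^2=x^\top Wx$. We denote the nuclear, Frobenius and operator norms by $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$. A *dataset* $\mu$ is a finitely supported probability distribution on $\mathbb R^d$.

A symmetric matrix $M$ is an *$s$-hub matrix* if there is a set $S$ of at most $s$ features such that $M_{jk}=0$ for all distinct $j,k\notin S$. A triplet $(q,p^+,p^-)$ is *$\gamma$-separated* if

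$$q^\top W(p^+-p^-)>\gamma\,\|q\|_W\big(\|p^+\|_W+\|p^-\|_W\big).\tag{1}$$

For normalized items, this says that the two cosine similarities differ by more than $2\gamma$. We say that $M$ ranks the triplet correctly if $q^\top M(p^+-p^-)>0$.

**The hub number.** Let $h_{\gamma,\delta}(W)$ be the smallest $s$ with the following property. For every dataset $\mu$ there are a PD $s$-hub matrix $M$ and a set $X$ with $\mu(X)\ge1-\delta$, such that $M$ correctly ranks every $\gamma$-separated triplet of items in $X$. Both $M$ and its hubs may depend on $\mu$.

The hub number also counts coordinate steps. Starting from a diagonal matrix, $s$ row-column updates produce an $s$-hub matrix. Conversely, a PD $s$-hub matrix can be built from its diagonal in $s$ such updates, by connecting each hub in turn to the non-hubs and to the earlier hubs. Each iterate is the direct sum of a principal submatrix and a positive diagonal matrix, so it is PD.

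**Spectral quantities.** Let $D$ be the diagonal part of $W$, and let $C=D^{-1/2}WD^{-1/2}$ be its correlation matrix. Rescaling features preserves hubs, so $W$ and $C$ have the same hub number. Let $\lambda_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $C$. Define

$$N_\theta=\sum_{|\lambda_i-1|>\theta}\max(1,\lambda_i),\qquad
\Phi_\theta=\underbrace{\sum_{\lambda_i<1-\theta}\frac{1-\lambda_i}{\theta}}_{\Phi_\theta^-}+\underbrace{\sum_{\lambda_i>1+\theta}\frac{(\lambda_i-1)^2}{\lambda_i\theta^2}}_{\Phi_\theta^+}.\tag{2}$$

For $\theta\le1$ we have $\Phi_\theta\le N_\theta/\theta^2$. The spread of the outlying eigenvectors is measured by

$$\rho_\theta=\max_j\sum_{|\lambda_i-1|>\theta}\max(1,\lambda_i)\,u_i(j)^2 .$$

For perfectly spread eigenvectors, $\rho_\theta=N_\theta/d$.

## 4. Building a sparse PD metric: The upper bound

We work in the rescaled coordinates, where $W=C$. Collect the amplified and the suppressed directions in two PSD matrices,

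$$A=\sum_{\lambda_i>1+\theta}(\lambda_i-1)u_iu_i^\top,\qquad B=\sum_{\lambda_i<1-\theta}(1-\lambda_i)u_iu_i^\top .$$

Then $C$ is close to $I+A-B$. Let $\Sigma=\mathbb E_\mu[xx^\top/\|x\|_C^2]$, where zero items contribute zero. For a feature set $S$ with $\Sigma_{SS}$ invertible, define $R$ by

$$Rx=x-\Sigma_{:,S}\Sigma_{SS}^{-1}x_S .$$

This is the residual after predicting $x$ linearly from the features in $S$. Our sparse metric is

$$M=I-B+R^\top BR+(I-R)^\top A(I-R).\tag{3}$$

It is PD because $M\succeq I-B\succ0$. Since $Re_j=e_j$ for $j\notin S$, its block outside $S$ is the identity. The error on an item is controlled by its residual, measured through

$$\Psi=\frac{A+B}{\theta}+\frac{AC^{-1}A}{\theta^2}.$$

**Algorithm 1** Hub rounding

1. **input:** $W$, $\mu$, $\theta$, $\delta$.
2. **initialize:** Rescale the features, compute $A,B,\Sigma,\Psi$, and set $t=9\Phi_\theta/\delta$.
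3. **repeat**
4. &emsp;Draw $S\subseteq\{1,\dots,d\}$ with probability $\det(t\Sigma_{SS})/\det(I+t\Sigma)$.
5. &emsp;Set $X=\{x:(Rx)^\top\Psi Rx\le\|x\|_C^2\}$.
6. **until** $|S|\le57\Phi_\theta/\delta$ and $\mu(X)\ge1-\delta$.
7. **return** $X$ and the matrix $M$ of Eq. (3), in the original coordinates.

**Theorem 1** *Let $W\succ0$, $0<\theta\le1/2$ and $0<\delta<1$. On any dataset, Algorithm 1 stops after at most three rounds in expectation. It returns a PD matrix $M$ with at most $57\Phi_\theta/\delta$ hubs and a set $X$ with $\mu(X)\ge1-\delta$, such that*

$$|x^\top(M-W)y|\le5\theta\,\|x\|_W\|y\|_W\qquad\text{for all }x,y\in X.\tag{4}$$

*In particular, $h_{5\theta,\delta}(W)\le57\Phi_\theta/\delta$.*

The proof is in Appendix A. The error in Eq. (4) is relative to the norms under $W$, even when $W$ is nearly singular.

## 5. Outlying eigenvalues force hubs: The lower bound

A sparse metric need only get the order of the similarities right, and its weights are unrestricted. Even so, it needs hubs for the outlying eigenvalues.

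**Theorem 2** *Let $\kappa=10^8$, $0<\delta\le1/20$ and $0<\theta=\kappa\gamma\le1/4$.*

*(a) Every $W\succ0$ satisfies $h_{\gamma,\delta}(W)\ge N_\theta/72$.*

*(b) If also $\rho_\theta\le\theta^2$, then $h_{\gamma,\delta}(W)\ge\Phi_\theta/200$.*

The proof is in Appendix B. For $\delta=1/20$ and $\gamma\le1/(4\kappa)$, the two theorems give

$$N_{\kappa\gamma}\ \lesssim\ h_{\gamma,\delta}(W)\ \lesssim\ N_{\gamma/5}/\gamma^2\qquad\text{for every }W\succ0,$$

$$\Phi_{\kappa\gamma}\ \lesssim\ h_{\gamma,\delta}(W)\ \lesssim\ \Phi_{\gamma/5}\qquad\text{if }\rho_{\kappa\gamma}\le(\kappa\gamma)^2,$$

where $\lesssim$ hides universal constants. The following examples use these values of $\delta$ and $\gamma$.

**Both ends are attained.** A direct sum of $m$ feature pairs with correlation $1/2$ has $N_{\kappa\gamma}=5m/2$, and it is itself an $m$-hub matrix. Now take $m$ blocks of size $n$, each with constant correlation $1/(n-1)$. For large $n$, the only outliers are $m$ eigenvalues equal to $2$, and $\rho_{\kappa\gamma}=2/n$. The hub number is then $\Theta(m/\gamma^2)$.

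**The cost of positive definiteness.** With correlation $-1/(2(n-1))$, the outliers equal $1/2$ and the hub number drops to $\Theta(m/\gamma)$. If indefinite matrices are allowed, $O(m/\gamma)$ hubs suffice for the eigenvalue $2$ as well (Appendix A). The PD constraint can therefore cost a factor of order $1/\gamma$.

## 6. Consequences for learning

### 6.1 The log-det barrier limits the number of hubs

Dense COMET minimizes

$$f(W)-\alpha\log\det W+\tfrac\beta2\|W\|_F^2,\tag{5}$$

where $f$ is a triplet loss. The log-det term was introduced as a barrier for the PD cone. It also bounds the hub number.

**Corollary 3** *Let $0<\theta\le1/2$ and $0<\delta<1$. Every $W\succ0$ satisfies*

$$h_{5\theta,\delta}(W)\le\frac{114}{\theta^2\delta}\,\log\frac{\prod_jW_{jj}}{\det W}.\tag{6}$$

*If $W$ minimizes Eq. (5) over PD matrices, for any real-valued $f$, $\alpha>0$ and $\beta\ge0$, then the logarithm is at most $(f(D)-f(W))/\alpha$, where $D$ is the diagonal part of $W$.*

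Thus the number of hubs needed is controlled by the loss that the interactions save, in units of $\alpha$. The example with eigenvalue $2$ has $-\log\det C\le m$, so Eq. (6) has the optimal order at $\delta=1/20$.

### 6.2 Competing with the best sparse metric

A group penalty alone can miss a sparse solution. Let $u=\mathbf 1/\sqrt d$ and $v_{ij}=(e_i-e_j)/\sqrt2$, and train on the triplets $(u+v_{ij},\,v_{ij}/2,\,u)$ for all $i\ne j$. The Laplacian of a star, plus a small multiple of $I$, has one hub and ranks all of them correctly.

The sparse-COMET objective with $\alpha>0$ is strictly convex in $W$, and on these data it is invariant under feature permutations. Any minimizer therefore has the form $aI+b\mathbf 1\mathbf 1^\top$. If $b=0$ it misranks every triplet, and otherwise it has $d-1$ hubs.

Hub rounding breaks such symmetries. Assume that the diagonal of the competing metric is known, and scale it to one. For $T$ training triplets, define the convex loss

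$$\mathcal L(W)=\frac1T\sum_{k=1}^T\Big[1+\gamma\Big(\|q_k\|_W^2+\tfrac12\|p_k^+\|_W^2+\tfrac12\|p_k^-\|_W^2\Big)-q_k^\top W(p_k^+-p_k^-)\Big]_+ .$$

Consider the following problem, which can be written as a semidefinite program:

$$\min\ \mathcal L(W)\quad\text{subject to}\quad W\succeq0,\quad W_{jj}=1\ \text{ for all }j,\quad\|W-I\|_*\le2s.\tag{7}$$

**Corollary 4** *Let $0<\gamma,\delta<1$, and let $\widehat W\succ0$ be feasible for Eq. (7) and within $\eta$ of the optimum. Apply Algorithm 1 to $\widehat W$ and the $3T$ training items, with $\theta=\gamma/5$. The output is PD and has at most $2850s/(\gamma^2\delta)$ hubs. For every PD $s$-hub matrix $W^\circ$ with unit diagonal, the output misranks at most a fraction $\mathcal L(W^\circ)+\eta+3\delta$ of the training triplets.*

No assumption is made on correlations in the data or on the conditioning of $W^\circ$. Both corollaries are proved in Appendix C.

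### 6.3 Discarding triplets instead of items

Corollary 4 uses the fact that retaining most items retains most triplets. The reverse implication fails, and so does the spectral lower bound.

**Proposition 5** *For all large $n$ there is a PD metric on $2^n$ features with $N_{1/4}\ge n$ and the following property. For all $0<\gamma,\delta<1$ and every distribution over $\gamma$-separated triplets, some PD matrix with $O((\gamma\delta)^{-4})$ hubs misranks at most a fraction $\delta$ of them.*

The proof is in Appendix D.

## 7. Computational complexity

On $n$ items, Algorithm 1 takes $O(nd^2+d^3)$ arithmetic operations in expectation, counting an eigendecomposition as $O(d^3)$. Step 4 samples a determinantal point process, which takes one Cholesky-like pass over the features (Poulson, 2020). This cost is paid once, after training.

The savings come at inference. A PD matrix with $s$ hubs has $O((s+1)d)$ nonzero entries. Eliminating the non-hubs first gives a Cholesky root with the same order of nonzeros, so both scoring and feature extraction cost $O((s+1)d)$.

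## 8. Summary

We showed that the outlying eigenvalues of the correlation matrix control how many interacting features a PD metric needs in order to preserve separated rankings among most items of every dataset. For spread eigenvectors, small margins and a fixed discarded fraction of at most 5%, the bounds match up to constants in the count and the margin. The sharp dependence on the discarded fraction remains open, as does a characterization for average triplet error.

## References

A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *ITCS*, 2016.

Y. Atzmon, U. Shalit, and G. Chechik. Learning sparse metrics, one feature at a time. *JMLR Workshop and Conference Proceedings*, 44:30–48, 2015.

R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, and D. P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826, 2023.

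M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36(1):132–157, 2006.

J. Honorio and T. Jaakkola. Inverse covariance estimation for high-dimensional data in linear time and space: Spectral methods for Riccati and sparse models. In *UAI*, 2013.

D. Lim, B. McFee, and G. Lanckriet. Robust structural metric learning. In *ICML*, 2013.

K. Liu, A. Bellet, and F. Sha. Similarity learning for high-dimensional sparse data. In *AISTATS*, 2015.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

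J. Poulson. High-performance sampling of generic determinantal point processes. *Philosophical Transactions of the Royal Society A*, 378, 2020.

J. Á. Sánchez Gómez, W. Mo, J. Zhao, and Y. Liu. Hub detection in Gaussian graphical models. arXiv:2505.23707, 2025.

K. M. Tan, P. London, K. Mohan, S.-I. Lee, M. Fazel, and D. Witten. Learning graphical models with hubs. *Journal of Machine Learning Research*, 15:3297–3331, 2014.

Y. Ying, K. Huang, and C. Campbell. Sparse metric learning via smooth optimization. In *NIPS*, 2009.

## Appendix A. Analysis of hub rounding

The following identities are known (see Dereziński et al., 2020). We include a short proof.

**Lemma 6 (Determinantal sampling)** *For $\Sigma\succeq0$ and $t>0$, the set drawn in Step 4 satisfies*

$$\mathbb E[R\Sigma R^\top]=\Sigma(I+t\Sigma)^{-1}\preceq I/t,\qquad\mathbb E|S|=\operatorname{tr}\big(t\Sigma(I+t\Sigma)^{-1}\big).$$

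**Proof** Let $L=t\Sigma$. For a vector $v$, consider the PSD matrix

$$G=\begin{bmatrix}L&Lv\\v^\top L&v^\top Lv\end{bmatrix}.$$

If $L_{SS}$ is invertible, the principal minor of $G$ on $S\cup\{d+1\}$ is $\det(L_{SS})\,v^\top RLR^\top v$, by the Schur complement formula. Otherwise the minor is zero. The sum of these minors over $S$ is

$$\det\big(G+\operatorname{diag}(I_d,0)\big)=\det(I+L)\,v^\top L(I+L)^{-1}v .$$

This proves the first identity. The second follows by differentiating $\det(I+t\Sigma)=\sum_St^{|S|}\det\Sigma_{SS}$ in $t$. ■

**Proof [Theorem 1]** We work with $W=C$. Section 4 showed that $M$ is PD with hubs in $S$.

*Accuracy.* Let $C_0=I+A-B$. The matrices $C$ and $C_0$ differ only on eigenvectors with $|\lambda_i-1|\le\theta$. Hence

$$|x^\top(C_0-C)y|\le\tfrac{\theta}{1-\theta}\|x\|_C\|y\|_C\le2\theta\|x\|_C\|y\|_C .$$

Expanding Eq. (3) gives $M-C_0=R^\top(A+B)R-R^\top A-AR$. For $x\in X$, the definition of $\Psi$ gives

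$$\|(A+B)^{1/2}Rx\|\le\sqrt\theta\,\|x\|_C,\qquad\|C^{-1/2}ARx\|\le\theta\|x\|_C .$$

By Cauchy–Schwarz, each of the three terms of $M-C_0$ contributes at most $\theta\|x\|_C\|y\|_C$ when $x,y\in X$. This proves Eq. (4), which implies that $5\theta$-separated triplets in $X$ are ranked correctly.

*Termination.* If $\Phi_\theta=0$, the first round stops with $S=\emptyset$ and $M=I$. Assume $\Phi_\theta>0$.

For $\lambda>1+\theta$ we have $\lambda\theta/(\lambda-1)\le1+\theta$. Thus $\operatorname{tr}A/\theta\le2\Phi_\theta^+$, and $\operatorname{tr}\Psi\le3\Phi_\theta$. Markov's inequality over the items, followed by Lemma 6, gives

$$\mathbb E\,\mu(X^c)\le\mathbb E\operatorname{tr}(\Psi R\Sigma R^\top)\le3\Phi_\theta/t=\delta/3 .$$

Let $P$ project onto the eigenvectors with $\lambda_i<1/2$. Each contributes at least one to $\Phi_\theta$, so $\operatorname{tr}P\le\Phi_\theta$. Also $I-P\preceq2C$ and $\operatorname{tr}(C\Sigma)\le1$. The matrix $t\Sigma(I+t\Sigma)^{-1}$ is bounded above by both $I$ and $t\Sigma$. Therefore

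$$\mathbb E|S|\le\operatorname{tr}P+t\operatorname{tr}((I-P)\Sigma)\le\Phi_\theta+2t\le19\Phi_\theta/\delta .$$

Each stopping condition fails with probability at most $1/3$, so a round succeeds with probability at least $1/3$. ■

**Indefinite matrices.** The matrix $C_0-R^\top(A-B)R$ also equals the identity outside $S$, though it need not be PSD. Its error is controlled by $\Psi=(A+B)/\theta$ alone. The same proof, with $t=3\operatorname{tr}\Psi/\delta$, gives Eq. (4) with $O(\operatorname{tr}(A+B)/(\theta\delta))$ hubs.

## Appendix B. Lower bound proofs

We pass from rankings to scores, from scores to a nuclear norm bound, and from that bound to the spectrum. In the first two lemmas we assume $h_{\gamma,\delta}(W)\le s$, with $\delta\le1/20$ and $\gamma\le1/52$.

**Lemma 7 (Rankings determine scores)** *For every dataset $\mu$ there are a PD $s$-hub matrix $M$ and a set $\mathcal G$ with $\mu(\mathcal G)\ge0.7$, such that*

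$$|x^\top(M-W)y|\le1100\gamma\,\|x\|_W\|y\|_W\qquad\text{for all }x,y\in\mathcal G .$$

**Proof** By homogeneity, assume that nonzero items have $\|x\|_W=1$. Write $W(x,y)=x^\top Wy$, and likewise for $M$. Fix $e$ with $\|e\|_W=1$, and let $\Gamma=\gamma\mathbb Z\cap[-8,8]$.

Form a new dataset by drawing $x\sim\mu$ and a uniform $t\in\Gamma$, and returning $x+te$ or $te$ with equal probability. Let $M$ and $X$ be given by the definition of the hub number for this dataset.

Put $\Gamma_x=\{t\in\Gamma:x+te\in X\}$. Let $\mathcal G$ consist of the vectors $x\in\operatorname{supp}\mu\cup\{0\}$ with $|\Gamma_x|\ge\frac23|\Gamma|$. Then $0\in\mathcal G$, and Markov's inequality gives $\mu(\mathcal G)\ge1-6\delta\ge0.7$. Since $\big||\Gamma|-16/\gamma\big|\le1$, two counting facts hold for $x,y\in\mathcal G$.

* The set $\Gamma_x$ contains some $t\ge2$, because more than a third of $\Gamma$ lies in $[2,8]$.
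* Every $r\in\gamma\mathbb Z$ with $|r|\le4$ equals $t_2-t_1$ for some $t_1\in\Gamma_y$ and $t_2\in\Gamma_0$. Indeed, $\Gamma$ has at least $|\Gamma|-4/\gamma>\frac23|\Gamma|$ pairs with difference $r$.

Take $q=x+te\in X$ with $t\in[2,8]$. Then $1\le W(q,e)\le9$ and $\|q\|_W\le3W(q,e)$. Hence $a=W(q,y)/W(q,e)$ satisfies $|a|\le3$.

For $r$ as above, the items $y+t_1e$ and $t_2e$ lie in $X$. Their difference is $y-re$, and their norms sum to at most $17$. If $|a-r|>51\gamma$, they form a $\gamma$-separated triplet with $q$, in one order or the other. So $M(q,y)-rM(q,e)$ has the sign of $a-r$.

Choose $r_-<a<r_+$ in $\gamma\mathbb Z$ with $51\gamma<|a-r_\pm|\le52\gamma$. Then $|r_\pm|\le4$, and $r_-M(q,e)<M(q,y)<r_+M(q,e)$. It follows that

$$M(q,e)>0,\qquad|M(q,y)-aM(q,e)|\le52\gamma\,M(q,e).\tag{8}$$

Rescale $M$ so that $M(e,e)=1$. Taking $x=0$ in Eq. (8) gives $|M(e,y)-W(e,y)|\le52\gamma$ for every $y\in\mathcal G$. For general $x\in\mathcal G$, this implies $|M(q,e)-W(q,e)|\le52\gamma$, and so $M(q,e)\le10$. Now Eq. (8) gives

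$$|M(q,y)-W(q,y)|\le520\gamma+156\gamma .$$

Finally $x=q-te$, so $|M(x,y)-W(x,y)|\le676\gamma+8\cdot52\gamma\le1100\gamma$. ■

**Lemma 8 (Scores control the nuclear norm)** *Let $\varepsilon\ge6\cdot10^6\gamma$. For every $\Sigma\succeq0$ there is a PD $s$-hub matrix $M$ with*

$$\|\Sigma^{1/2}(M-W)\Sigma^{1/2}\|_*\le\varepsilon\operatorname{tr}(\Sigma W).\tag{9}$$

**Proof** We may assume $\operatorname{tr}(\Sigma W)=1$. Let $g$ be a standard Gaussian vector. Choose $b\ge1$ with $\Pr(\|g\|>b)\le0.01$, and $\eta>0$ with $2b\eta+\eta^2\le1/200$. Let $g\mapsto\hat g$ be a rounding map with finitely many values, such that $\|\hat g-g\|\le\eta$ whenever $\|g\|\le b$. Apply Lemma 7 to the distribution of $\Sigma^{1/2}\hat g$, obtaining $M$ and $\mathcal G$.

Put $Z=\Sigma^{1/2}(M-W)\Sigma^{1/2}$, and assume $Z\ne0$. Choose an orthogonal $O$ with $ZO=(Z^2)^{1/2}$. Then $g'=Og$ is also standard Gaussian. The ratio $g^\top Zg'/\|Z\|_*$ is distributed as $\sum_iz_ig_i^2$, where $z_i\ge0$ and $\sum_iz_i=1$. The exponential Markov inequality gives

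$$\Pr\Big(\sum_iz_ig_i^2\le\tfrac1{100}\Big)\le e^{1/2}\prod_i(1+100z_i)^{-1/2}\le\sqrt{e/101}<0.17 .$$

We also impose three conditions on each of $g$ and $g'$. For $g$ they are

$$\|g\|\le b,\qquad\|\Sigma^{1/2}g\|_W^2\le20,\qquad\Sigma^{1/2}\hat g\in\mathcal G .$$

The total failure probability is at most $0.17+2(0.01+0.05+0.3)<1$. Fix an outcome where nothing fails.

Rounding changes $g^\top Zg'$ by at most $\|Z\|_*/200$. The two rounded items have $W$-norm at most $\sqrt{20}+\eta\le5$. Therefore

$$\|Z\|_*/200\le\hat g^\top Z\hat g'\le25\cdot1100\gamma ,$$

which proves the claim. ■

**Lemma 9 (The nuclear norm controls the spectrum)** *Let $W=C$ have unit diagonal, and let $0<\theta=16\varepsilon\le1/4$. Suppose that for every $\Sigma\succeq0$ some PSD $s$-hub matrix satisfies Eq. (9). Then $N_\theta\le72s$. If also $\rho_\theta\le\theta^2$, then $\Phi_\theta\le200s$.*

**Proof** We test the hypothesis on a signal along selected eigenvectors, with independent noise added to each feature.

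*Step 1: A family of covariances.* Select a nonempty set of eigenpairs. Let $U$ contain their eigenvectors as columns, and let $\Lambda$ be the diagonal matrix of their eigenvalues. Sums over $i$ run over this set. Choose weights $y_i\in(0,1]$, and define

$$a_i=\max(1,\lambda_i),\qquad\tau=\sum_iy_ia_i,\qquad\omega_j=\sum_iy_ia_iU_{ji}^2 .$$

Let $Y=\operatorname{diag}(y_i)$ and $\Omega=\operatorname{diag}(\omega_j)$. Let $\rho$ be any upper bound on $\max_j\sum_ia_iU_{ji}^2$, so that $\omega_j\le\rho$.

Set $F=[\,UY^{1/2}\ \ \Omega^{1/2}\,]$ and $\Sigma=FF^\top$. Since $C$ has unit diagonal, $\operatorname{tr}(\Sigma C)\le2\tau$. Take $M$ from the hypothesis, with hub set $S$, and put $\Delta=M-C$. By polar decomposition, $\|F^\top\Delta F\|_*\le2\varepsilon\tau$. Passing to a block or to the diagonal does not increase the nuclear norm. Hence

$$\|Y^{1/2}U^\top\Delta UY^{1/2}\|_*\le2\varepsilon\tau,\quad\|\Omega^{1/2}\Delta UY^{1/2}\|_*\le2\varepsilon\tau,\quad\sum_j\omega_j|\Delta_{jj}|\le2\varepsilon\tau.\tag{10}$$

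*Step 2: The hub identity.* Let $J$ be the coordinate projection onto $S$, and put $V=JU$. The hub structure says that $(I-J)M(I-J)=I-J+\Delta_0$. Here $\Delta_0$ is diagonal, with entries $\Delta_{jj}$ outside $S$ and zero on $S$. Multiplying by $U^\top$ and $U$, and using $U^\top MU=\Lambda+U^\top\Delta U$, gives

$$\Lambda-I=E+V^\top MU+U^\top MV-V^\top(M+I)V,\qquad E=U^\top(\Delta_0-\Delta)U.\tag{11}$$

The first and third bounds in Eq. (10) give

$$\|Y^{1/2}EY^{1/2}\|_*\le4\varepsilon\tau.\tag{12}$$

*Step 3: Counting the outliers.* Select all $m$ eigenvalues with $|\lambda_i-1|>\theta$. If there are none, the lemma is trivial. Set $y_i=1/a_i$, so $\tau=m$.

Every singular value of $Y^{1/2}(\Lambda-I)Y^{1/2}$ is at least $\theta/2$. The last three terms in Eq. (11) have total rank at most $2s$. By Eq. (12) and the Eckart–Young–Mirsky theorem, $(m-2s)\theta/2\le4\varepsilon m$. Thus

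$$m\le4s.\tag{13}$$

*Step 4: Weighting directions that the hubs observe poorly.* Return to a general selection and general weights. Let $\Xi=\Omega^{-1/2}VY^{1/2}$. A row with $\omega_j=0$ vanishes in $V$, and we set it to zero in $\Xi$. Put $H=I+\Xi^\top\Xi$ and $\xi_i=(\Xi^\top\Xi)_{ii}$. The definition of $\omega_j$ gives

$$\sum_ia_i\xi_i\le s.\tag{14}$$

For $r\in\{1/2,1\}$, let $Q=Y^{1/2}H^{-r}Y^{1/2}$. Jensen's inequality gives $Q_{ii}\ge y_i(1+\xi_i)^{-r}$. We take the trace of Eq. (11) against $Q$. Since $\|H^{-r}\|\le1$, Eq. (12) gives $|\operatorname{tr}(QE)|\le4\varepsilon\tau$.

For the cross terms, let $K=H^{-r}\Xi^\top$. It satisfies $\|K\|\le1$ and $K=KJ$. Since $MU=\Delta U+U\Lambda$,

$$\operatorname{tr}(QV^\top MU)=\operatorname{tr}\big(K\Omega^{1/2}\Delta UY^{1/2}\big)+\operatorname{tr}\big(\Lambda^{1/2}Y^{1/2}K\cdot\Omega^{1/2}V\Lambda^{1/2}\big).$$

The first term is at most $2\varepsilon\tau$ in absolute value, by Eq. (10). The two factors in the second have Frobenius norms at most $\sqrt\tau$ and $\rho\sqrt s$.

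Suppose that all selected eigenvalues exceed one. Since $M\succeq0$, the last term of Eq. (11) can be dropped. With $r=1/2$ we obtain

$$\sum_i\frac{y_i(\lambda_i-1)}{\sqrt{1+\xi_i}}\le8\varepsilon\tau+2\rho\sqrt{s\tau}.\tag{15}$$

Suppose instead that all are below one, and take $r=1$. Then $VQV^\top=\Omega^{1/2}\Xi H^{-1}\Xi^\top\Omega^{1/2}\preceq J\Omega$. Therefore

$$\operatorname{tr}\big(QV^\top(M+I)V\big)\le\sum_{j\in S}\omega_j(2+\Delta_{jj})\le2\rho s+2\varepsilon\tau ,$$

and Eq. (11) gives

$$\sum_i\frac{y_i(1-\lambda_i)}{1+\xi_i}\le10\varepsilon\tau+2\rho\sqrt{s\tau}+2\rho s.\tag{16}$$

In the remaining steps, an empty selection requires no argument.

*Step 5: Large eigenvalues.* Select the eigenvalues $\lambda_i\ge2$ and set $y_i=1$, so $\tau=\sum_i\lambda_i$. We may take $\rho=1$, because $\sum_i\lambda_iU_{ji}^2\le C_{jj}=1$. Using $\lambda_i-1\ge\lambda_i/2$, Jensen's inequality and Eq. (14) in Eq. (15) gives

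$$\tfrac12(1+s/\tau)^{-1/2}\le8\varepsilon+2\sqrt{s/\tau}.$$

Since $\varepsilon\le1/64$, this fails if $s/\tau\le1/64$. Hence $\tau\le64s$. Together with Eq. (13), this proves $N_\theta\le2m+64s\le72s$.

*Step 6: Spread eigenvectors.* Assume $\rho_\theta\le\theta^2$, and take $\rho=\theta^2$.

First select the eigenvalues $\lambda_i>1+\theta$, with $y_i=(1-1/\lambda_i)^2$. Then $\tau=\theta^2\Phi_\theta^+$. By Jensen's inequality, the left side of Eq. (15) divided by $\tau$ satisfies

$$\sum_i\frac{y_i\lambda_i}{\tau}\Big(\frac{1+\xi_i}{y_i}\Big)^{-1/2}\ge\Big(\frac{\tau}{\sum_i\lambda_i(1+\xi_i)}\Big)^{1/2}\ge\Big(\frac{\tau}{73s}\Big)^{1/2}.$$

The last inequality uses Step 5 and Eq. (14). With $z=s/\Phi_\theta^+$, Eq. (15) now implies $(73z)^{-1/2}\le\frac12+2\sqrt z$. This forces $z>1/100$.

Next select the eigenvalues $\lambda_i<1-\theta$, with $y_i=1-\lambda_i$. Then $\tau=\theta\Phi_\theta^-$. By Cauchy–Schwarz and Eqs. (13) and (14), the left side of Eq. (16) is at least

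$$\frac{\tau^2}{\sum_i(1+\xi_i)}\ge\frac{\tau^2}{5s}.$$

With $z=s/\Phi_\theta^-$, we get $1/(5z)\le\frac58+2\sqrt z+2z$. Again $z>1/100$. Adding the two bounds gives $\Phi_\theta\le200s$. ■

**Proof [Theorem 2]** Rescale so that $W=C$, and let $s=h_{\gamma,\delta}(W)$. Set $\varepsilon=\theta/16$, which exceeds $6\cdot10^6\gamma$. Lemma 8 supplies the hypothesis of Lemma 9, and Lemma 9 gives both claims. ■

## Appendix C. Proofs of the learning guarantees

**Proof [Corollary 3]** Since $\operatorname{tr}C=d$,

$$\log\frac{\prod_jW_{jj}}{\det W}=-\log\det C=\sum_i(\lambda_i-1-\log\lambda_i).$$

Writing $\lambda-1-\log\lambda=\int_1^\lambda(t-1)\,dt/t$ shows that each term is at least $(\lambda_i-1)^2/(2\max(1,\lambda_i))$. Comparing with Eq. (2) gives $\Phi_\theta\le-2\theta^{-2}\log\det C$. Theorem 1 now yields Eq. (6).

If $W$ minimizes Eq. (5), compare its objective value with that of $D$. Since $\|D\|_F\le\|W\|_F$, we obtain $\alpha(\log\det D-\log\det W)\le f(D)-f(W)$. ■

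**Proof [Corollary 4]** The quadratic form of $W^\circ-I$ vanishes on a subspace of codimension at most $s$. It therefore has at most $s$ negative eigenvalues, each at least $-1$. Its trace is zero, so $\|W^\circ-I\|_*\le2s$. Thus $W^\circ$ is feasible, and $\mathcal L(\widehat W)\le\mathcal L(W^\circ)+\eta$.

For $\widehat W$, Eq. (2) gives $\Phi_\theta\le\|\widehat W-I\|_*/\theta^2\le50s/\gamma^2$. Theorem 1 gives the stated number of hubs.

By the arithmetic–geometric mean inequality, a triplet whose loss is below one is $\gamma$-separated under $\widehat W$. The other triplets make up a fraction at most $\mathcal L(\widehat W)$. Giving each of the $3T$ items weight $1/(3T)$, at most a fraction $3\delta$ of the triplets contains an item outside $X$. All remaining triplets are ranked correctly. ■

## Appendix D. Average triplet error

The example uses the noisy hypercube, the standard hypercontractive operator with many large eigenvalues.

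**Proof [Proposition 5]** Index the features by $\{-1,1\}^n$, and take inner products and norms with respect to the uniform measure. Let $(\mathcal Tx)(c)=\mathbb E\,x(z)$, where $z$ is obtained by flipping each bit of $c$ independently with probability $(1-1/\sqrt3)/2$. The $(2,4)$-hypercontractivity theorem states that $\|\mathcal Tx\|_4\le\|x\|_2$ for all $x$ (O'Donnell, 2014, Chapter 9). Define

$$W(x,y)=\langle x,y\rangle+\langle\mathcal Tx,\mathcal Ty\rangle .$$

Its correlation matrix is $(I+\mathcal T^2)/(1+(2/3)^n)$. The $n$ linear functions are eigenvectors, with an eigenvalue that tends to $4/3$. Hence $N_{1/4}\ge n$ for large $n$.

Draw $k$ independent uniform centers $c_a$, and $k$ independent noisy copies $z_{ab}$ of each. Set

$$\bar x_a=\frac1k\sum_bx(z_{ab}),\qquad M(x,y)=\langle x,y\rangle+\frac1k\sum_a\bar x_a\bar y_a .$$

This form is PD and has at most $k^2$ hubs.

Let $\|x\|_2=\|y\|_2=1$. Then $\mathbb E(\bar x_a-\mathcal Tx(c_a))^2\le1/k$, and likewise for $y$. So

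$$\mathbb E\,|\bar x_a\bar y_a-\mathcal Tx(c_a)\,\mathcal Ty(c_a)|\le2/\sqrt k+1/k\le3/\sqrt k .$$

The products $\mathcal Tx(c_a)\,\mathcal Ty(c_a)$ are independent with mean $\langle\mathcal Tx,\mathcal Ty\rangle$, and hypercontractivity bounds their variance by one. Since $\|x\|_2\le\|x\|_W$, for all $x$ and $y$ we obtain

$$\mathbb E\,|M(x,y)-W(x,y)|\le\frac4{\sqrt k}\,\|x\|_W\|y\|_W .$$

A fixed $\gamma$-separated triplet is therefore misranked with probability at most $4/(\gamma\sqrt k)$. Take $k=\lceil16/(\gamma\delta)^2\rceil$ and average over the triplet distribution. Some realization of $M$ has error at most $\delta$. ■
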